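# Optimal Fine-Tuning on Non-Differentiable Objectives with Two Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods such as MeZO can fine-tune language models on objectives that have no useful gradient, such as accuracy or F1. The theory behind MeZO bounds a Hessian, and these objectives are not even continuous. We introduce **DuelZO**, which runs two perturbed models on the same example and observes one bit: whether the second scored higher. We assume that moving toward a good model never lowers an example's score, and that this property survives Gaussian noise of scale $\rho$ on the good model. Let that model lie within distance $R$ of the pre-trained weights, and set $r=R^2/\rho^2$. We prove that (1) on any sequence of examples, DuelZO is outscored by perturbed challenger models only $\tilde O(r^2+K\sqrt r)$ times, where $K$ is the number of corrupted comparisons; (2) one fine-tuned model therefore matches the per-example best of $N$ perturbations of the pre-trained model, up to $\varepsilon$, after $\tilde O(Nr^2/\varepsilon)$ forward passes; (3) both terms in (1) are optimal up to logarithms, and the first remains necessary when the optimizer sees finite-precision cross-entropy values. None of these bounds depends on the number of parameters, and none requires continuity or convexity.

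## 1 Introduction

Language models are judged by accuracy, exact match, F1 and human preference. Backpropagation cannot optimize these directly, because they are piecewise constant in the weights or available only as comparisons. Malladi et al. [1] showed that MeZO, which uses two forward passes per step, can fine-tune models with billions of parameters. They also ran it on accuracy and F1. It improved the model, though by less than with cross-entropy, and they singled out such objectives as a direction for future work.

Their theory replaces the number of parameters $d$ by the effective rank of the Hessian. Two obstacles prevent an extension to non-differentiable scores. First, ZO updates displace the weights by a distance proportional to $\sqrt d$, and there is no curvature bound to show that this is harmless. Second, climbing the expected score can fail. Feldman [2] proved that polynomially many estimates of expected accuracy, at inverse-polynomial precision, do not suffice to learn even linear classifiers with a margin.

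This paper overcomes both obstacles with the same budget of two forward passes per step. Our contributions are:

1. We propose DuelZO (Algorithm 1). Its second pass is placed at a random, roughly log-uniform fraction of the way toward a challenger, such as a perturbation of the pre-trained model. It updates only when the second pass wins.
2. We give a Hessian-free counterpart $r$ of the effective rank (Assumption 1). For linearized models with a margin, the assumption covers accuracy, exact match, F1, ranking metrics and questions with several correct answers (Proposition 1).
3. We prove a dimension-free mistake bound of $\tilde O(r^2+K\sqrt r)$ (Theorem 1). It gives best-of-$N$ performance in general, and global optimality for binary linear classification and for scores without suboptimal plateaus (Corollary 1).
4. We prove matching lower bounds (Theorem 2). In the setting of Table 1, giving up backpropagation costs a factor of $r$. Giving up differentiability as well costs only logarithms and the word length.

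| Feedback on each fresh example | Error after $T$ examples |
|---|---|
| Gradient | $O(r/T)$ [3] |
| Any $b$ bits, e.g., cross-entropy values | $\Omega(\min\{1,r^2/(bT)\})$ (Theorem 2) |
| One comparison of two forward passes | $\tilde O(r^2/T)$ (Corollary 1) |
| Correctness of one forward pass | no polynomial rate [2] |

*Table 1: Binary linear classification with margin $\gamma$, where $r=\Theta(1/\gamma^2)$.*

## 2 Zeroth-order optimization from comparisons

Let $\theta_0\in\mathbb R^d$ be the pre-trained weights. The vectors $z,z',\tilde z$ are independent standard Gaussians, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Score and comparison).** A *score* is a Borel function $s(\theta;x)\in\mathbb R$ of the weights and an example, with larger values preferred. A *comparison* of $u$ and $v$ on $x$ returns $\mathbf 1\{s(v;x)>s(u;x)\}$.

Only comparisons are observed, so each example or annotator may use its own scale.

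**Definition 2 (Defeat probability).** For a perturbation scale $\sigma$, the probability that $v$ defeats $u$ on $x$ is
$$W_x(u,v)=\Pr\big[s(v+\sigma z';x)>s(u+\sigma z;x)\big].$$

### 2.1 DuelZO

> **Algorithm 1: DuelZO**
>
> **Require:** weights $\theta_1=\theta_0$, step budget $T$, scale $\sigma$, learning rate $\eta$, range $\Lambda$
>
> **for** $t=1,\dots,T$:
> 1. Take an example $x_t$ and a challenger $a_t\in\mathbb R^d$.
> 2. Draw $z_t,z_t'$, and draw $U$ uniformly from $[1,e+1]$.
> 3. Set $\tau=\Lambda\min\{1,\log U\}$ and $\alpha=(e^{\Lambda-\tau}-1)/(e^\Lambda-1)$.
> 4. Compare $\theta_t+\sigma z_t$ and $\theta_t+\alpha(a_t-\theta_t)+\sigma z_t'$ on $x_t$. Let $\chi_t\in\{0,1\}$ be the reported result.
> 5. Set $\theta_{t+1}=\theta_t+\eta\sigma\chi_t(z_t'-z_t)$.

With probability $1/e$ we have $\alpha=0$, and the step is a local ZO step. The other steps reach examples on which every nearby model gets the same score. The challenger only determines where the second pass is evaluated, and the update always follows the perturbations.

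**Choice of challengers.** With $R$ as in Assumption 1 below, we allow
$$a_t=\bar a_t+\sigma_t\tilde z_t,\qquad \|\bar a_t-\theta_0\|\le TR,\qquad 0\le\sigma_t\le TR, \tag{1}$$
where $\tilde z_t$ is fresh, and $\bar a_t,\sigma_t$ may depend on $x_t$ and on the past. The default is $\bar a_t=\theta_0$ with a fixed $\sigma_t$. One can also draw $\bar a_t$ from a pool of expert models.

**Memory and storage.** With the default challengers, every evaluated model is $\theta_0$ plus a combination of seeded Gaussian vectors: three fresh ones and two for each past update. It can therefore be assembled in place, using the seed technique of [1]. Theorem 1 bounds the number of updates independently of $d$. Regenerating these vectors takes time, which a second copy of the trainable weights would save. A checkpoint consists of one seed and the indices of the steps with $\chi_t=1$.

## 3 Theory

We state the assumption, analyze one step, and then give the global guarantee and the lower bounds. All proofs are in Appendix A.

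**Definition 3 (Center).** A point $c$ is a *center* for $x$ if $s(\theta+\lambda(c-\theta);x)\ge s(\theta;x)$ for all $\theta\in\mathbb R^d$ and $\lambda\in[0,1]$.

**Assumption 1 (Noise-stable center).** There are $R\ge\rho>0$ and $\theta^*$ with $\|\theta^*-\theta_0\|\le R$ such that, for every example $x$, the point $\theta^*+\rho z$ is a center for $x$ with probability at least $3/4$. We write $r=R^2/\rho^2$.

The upper level sets of the score need only be star-shaped. To see the analogy with the effective rank, consider a quadratic loss with Hessian $H$. A displacement of length $R$ from the minimizer costs up to $\|H\|_{op}R^2/2$, and noise of scale $\rho$ costs $\rho^2\operatorname{tr}(H)/2$. The two are equal when $R^2/\rho^2=\operatorname{tr}(H)/\|H\|_{op}$.

Assumption 1 holds for any quasi-concave score that $\theta^*+\rho z$ maximizes with probability $3/4$. It also holds for many other scores when the logits are affine in the weights, as in the kernel view of prompt-based fine-tuning [4].

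**Proposition 1 (Margin implies Assumption 1).** *Let $\|\theta^*-\theta_0\|\le R$ and $0<\gamma\le1$. Suppose that each example has at most $J$ affine, 1-Lipschitz functions $f_j$ with $f_j(\theta^*)\ge\gamma R$, and that its score is a nondecreasing function of the indicators $\mathbf 1\{f_j(\theta)>0\}$. Then Assumption 1 holds with $r=2\log(2J)/\gamma^2$.*

Counting ties between logits as errors, this covers the following objectives.

- **Exact match under greedy decoding.** Each $f_j$ is the logit of a gold token minus that of another token, given the gold prefix. Thus $r$ is logarithmic in the output length and the vocabulary size.
- **Multi-label F1.** There is one $f_j$ per label, and correcting a decision never lowers F1.
- **AUC, and multiple choice with several correct answers.** Each $f_j$ is the logit of a good item minus that of a bad item. The set of weights that answer a question correctly need not be convex.
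- **Minibatch averages** of any of these, with the minibatch treated as one example.

### 3.1 Per-step analysis

Let $\Lambda\ge10$, $\nu=e^{-\Lambda}$ and $\delta=1/(e^\Lambda-1)$. Call $c$ *safe* for $x$ if $c+\sigma z$ is a center for $x$ with probability at least $1-\nu$. The next lemma takes the place of the descent lemma.

**Lemma 1 (Duel lemma).** *Consider one uncorrupted step at $\theta$, with example $x$, challenger $a$ and result $\chi$. If $c$ and $c+\delta(\theta-a)$ are safe for $x$, then*
$$\Big\langle \mathbb E[\chi(z'-z)],\ \frac{c-\theta}{\sigma}\Big\rangle\ \ge\ \frac{\mathbb E[\chi]+W_x(\theta,a)}{3\Lambda}-4\nu .$$

The lemma explains the law of $\alpha$. If $v$ is the location of the second pass, then $c-\theta=(c-v)-(\theta-v)$. Moving $v$ along $c-v$ helps it win. The vector $\theta-v$ is, up to a tiny error, the velocity of $v$ as $\tau$ grows, so its contribution integrates to boundary terms. The term at $v=a$ is the defeat probability, and the local steps pay for the term at $v=\theta$.

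We will take $c$ to be $\theta^*$ plus all the noise that the algorithm has accumulated. This point stays safe because the noise behaves like a Gaussian whose variance grows with the number of updates, however many steps are taken.

**Lemma 2 (Selected noise).** *Let $\zeta\sim\mathcal N(0,2I_d)$, and let $\chi\in\{0,1\}$ depend on $\zeta$ arbitrarily. Put $q=\mathbb E[\chi]$ and $g=\mathbb E[\chi\zeta]$. For every $h\in\mathbb R^d$,*
$$\mathbb E\exp\big(\langle h,\chi\zeta-g\rangle-32\Lambda\|h\|^2(\chi+q+\nu)\big)\le1 .$$

### 3.2 Global convergence analysis

**Theorem 1 (Dimension-free mistake bound).** *There is a universal constant $C$ for which the following holds. Let $x_1,\dots,x_T$ be any fixed sequence satisfying Assumption 1, and let the challengers satisfy (1). An adversary who sees the run so far, including the current perturbations, may flip at most $K$ comparisons. Run Algorithm 1 with*
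$$\Lambda=10+3\log(Tr),\qquad \sigma=\frac{\rho}{8\sqrt\Lambda},\qquad \eta=\Big(C\Lambda^3r+\frac{3K}{\sqrt r}\Big)^{-1}.$$
*Then, with probability at least $1-1/T$,*
$$\sum_{t=1}^T\Big(W_{x_t}(\theta_t,a_t)+W_{x_t}(\theta_t,\theta_t)+\chi_t\Big)\ \le\ M=O\big(\Lambda^5r^2+\Lambda^2K\sqrt r\big).$$

The sequence may repeat examples, so multi-epoch training is included. The theorem also tolerates $K$ examples that violate Assumption 1. We replace their scores by constants and regard their comparisons as corrupted, which changes the sum by at most $2K$.

**Corollary 1 (Test performance).** *Let the examples be i.i.d., let the challengers be i.i.d. and independent of the examples, and let the adversary not see future steps. Output $\hat\theta=\theta_t+\sigma z$ for a uniformly random $t\le T$, and put $\varepsilon_T=(M+1)/T$. The following hold over the run and a fresh example $x$.*

1. *(Best of $N$.) Let $\theta^{(1)},\dots,\theta^{(N)}$ be fresh independent copies of $a_1+\sigma z'$. For every $N$,*
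$$\Pr\Big[s(\hat\theta;x)<\max_{i\le N}s(\theta^{(i)};x)\Big]\le N\varepsilon_T .$$
2. *(Binary classification.) Let $s=\mathbf 1\{f_1>0\}$ be as in Proposition 1 with $J=1$, and let $a_t=\theta_0+\sqrt{R^2-\sigma^2}\,\tilde z_t$. Then $\hat\theta$ errs with probability at most $7\varepsilon_T$.*
3. *(No suboptimal plateaus.) If every set $\{\theta:s(\theta;x)=y\}$ with $y<\max_\theta s(\theta;x)$ has measure zero, then $\Pr[s(\hat\theta;x)<\max_\theta s(\theta;x)]\le2\varepsilon_T$.*

The benchmark in part 1 may pick a different model for every test example. For exact match, part 1 says that the greedy accuracy of a single fine-tuned model reaches the pass@$N$ of the pre-trained model under weight noise, up to $N\varepsilon_T$.

### 3.3 Lower bounds

A *$b$-bit learner* sees $T$ i.i.d. examples only through one $b$-bit message per example. It chooses the function that computes each message adaptively, and it may output any classifier. This class contains DuelZO, with $b=1$. It also contains MeZO on fresh data, with any architecture and any per-example loss computed in finite precision.

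**Theorem 2 (Optimality).** *There is a universal $c_0>0$ such that the following holds for all $0<\gamma\le1/4$, all $T,b,K$, and all sufficiently large $d$. Consider distributions of $(\phi,y)\in\mathbb R^d\times\{\pm1\}$ with $\|\phi\|\le1$ and $y\langle\theta^*,\phi\rangle\ge\gamma$ for some unit vector $\theta^*$.*

1. *Every $b$-bit learner has expected error at least $c_0\min\{1,\,1/(b\gamma^4T)\}$ on some such distribution.*
2. *Every 1-bit learner has expected error at least $c_0\min\{1,\,K/(\gamma T)\}$ on some such distribution, against some adversary who flips at most $K$ bits.*

Here $r=\Theta(1/\gamma^2)$. Together with Corollary 1, the theorem shows that the minimax error from one bit per example is
$$\tilde\Theta\Big(\min\Big\{1,\ \frac{r^2+K\sqrt r}{T}\Big\}\Big).$$

The second pass on the same example is also necessary. The correctness of one model on a fresh example is a coin whose bias is that model's expected accuracy. Any $T$ such coins can be simulated from accuracy estimates of precision $1/\mathrm{poly}(T)$. Feldman [2, Theorem 3.5 and Remark 3.6] shows that polynomially many such estimates cannot learn conjunctions over all distributions, and conjunctions have inverse-polynomial margin.

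## 4 Related work

**Dimension-free zeroth-order optimization.** Classical ZO rates grow with $d$ [5, 6]. For smooth losses, $d$ can be replaced by the effective rank or trace of the Hessian [1, 7], and recent work gives lower bounds in that setting [8]. Li et al. [9] study ZO dynamics through the tangent kernel. These analyses require a differentiable loss.

**Optimization from comparisons.** Guarantees for dueling and comparison-based methods [10, 11, 12] generally assume convexity, together with smoothness or a Lipschitz bound, and depend on $d$. El Bakkali et al. [13] adapt to an intrinsic dimension for smooth non-convex objectives. Lee and Valiant [14] minimize star-convex functions by Gaussian smoothing, using function values and time polynomial in $d$. Hazan et al. [15] treat stochastic quasi-convex problems with gradients. We are not aware of an earlier dimension-free global guarantee from comparisons for discontinuous, example-dependent scores.

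**Learning from outcomes.** Theorem 1 is a black-box analogue of the perceptron bound [3], and its potential function is the perceptron's. Challengers resemble the improved responses of coactive learning [16], where the learner sees their features. The closest result for generation is by Mousavi-Hosseini and Erdogdu [17]. For linear autoregressive models with margin $\gamma$, they show that a policy gradient variant reaches error $\varepsilon$ in $\tilde O(N/(\gamma^2\varepsilon))$ steps on prompts with base likelihood at least $1/N$. Their method uses gradients and assumes a unique correct response. Our benchmark uses weight noise in place of token sampling, and Gan and Isola [18] report that useful weight perturbations are common around large pre-trained models.

**Techniques.** Separating an iterate into a virtual iterate and an error is standard in perturbed iterate analysis [19]. The first part of Theorem 2 combines the Fisher information bound of Barnes, Han and Özgür [20] with the log-Sobolev approach to Bayesian lower bounds [21] and the information inequality of [22].

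## 5 Conclusion

Two forward passes and one comparison per example suffice to fine-tune on a broad class of non-differentiable objectives. The rate is independent of the number of parameters and optimal up to logarithms.

The results have limitations. We verify Assumption 1 for linearized models and quasi-concave scores, but not for trained Transformers, and we report no experiments. The hyperparameters depend on $R$, $\rho$ and $K$. The assumption can fail when many reasoning paths lead to a correct answer. That case remains open, as does the case of preferences that are noisy on every comparison.

## A Proofs

### A.1 Standard tools

Besides Ville's inequality for nonnegative supermartingales, we use the following facts.

**(F1) Prékopa–Leindler [23].** If measurable sets satisfy $(1-\lambda)A+\lambda B\subseteq E$ with $\lambda\in(0,1)$, then $\Pr[z\in E]\ge\Pr[z\in A]^{1-\lambda}\Pr[z\in B]^\lambda$.

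**(F2) Gaussian concentration [23].** If $f$ is 1-Lipschitz, then $f(z)$ has variance at most 1, exceeds its median by more than $u$ with probability at most $e^{-u^2/2}$, and satisfies $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$. For smooth $f>0$, the log-Sobolev inequality gives $\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\frac12\mathbb E[\|\nabla f\|^2/f]$.

**(F3) Talagrand's comparison inequality [24; 25, Section 8.6].** Let $X$ be a random vector with $\Pr[|\langle n,X\rangle|>u]\le2e^{-u^2}$ for all unit $n$ and all $u\ge0$. For every bounded $A\subset\mathbb R^d$ and $u\geq0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{h\in A}|\langle h,X\rangle|\le C_1\Big(\mathbb E\sup_{h\in A}\langle h,z\rangle+u\sup_{h\in A}\|h\|\Big),$$
where $C_1$ is universal.

### A.2 Verification and consequences of the assumption

*Proof of Proposition 1.* Suppose $f_j(c)>0$ for all $j$. If $f_j(\theta)>0$, then $f_j$ is positive on the whole segment from $\theta$ to $c$. No indicator decreases along this segment, so $c$ is a center. With $\rho=\gamma R/\sqrt{2\log(2J)}$,
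$$\Pr[f_j(\theta^*+\rho z)\le0]\le\tfrac12e^{-\gamma^2R^2/(2\rho^2)}=\frac1{4J}.$$
A union bound finishes the proof. ∎

**Lemma 3.** *Under Assumption 1, each $x$ has a seminorm $\|v\|_x=\sup_{h\in A_x}\langle h,v\rangle$, with $A_x$ symmetric, such that:*

*(a) $\theta^*+v$ is a center for $x$ whenever $\|v\|_x<1$;*

*(b) $\|h\|\le1.5/\rho$ for all $h\in A_x$;*

*(c) $\mathbb E\|z\|_x\le2.5/\rho$ and $\Pr[\|z\|_x>3\sqrt\Lambda/\rho]\le\nu$.*

*Proof.* The set $Z$ of centers is convex. Indeed, any convex combination of $\theta$ and two centers can be reached from $\theta$ by moving toward the first center and then toward the second, and neither move lowers the score.

Hence $S=(Z-\theta^*)\cap(\theta^*-Z)$ is convex and symmetric, and $\Pr[\rho z\in S]\ge1/2$. Let $A_x$ be the polar of $S$. Then $\|\cdot\|_x$ is the gauge of $S$, which gives (a).

For $h\in A_x$ we have $\Pr[|\langle h,\rho z\rangle|\le1]\ge1/2$. The median of $|\mathcal N(0,1)|$ exceeds $2/3$, so (b) follows. Thus $\|\cdot\|_x$ is $(1.5/\rho)$-Lipschitz, and $\|z\|_x$ has median at most $1/\rho$. A mean and a median differ by at most one standard deviation, so (F2) gives the first claim in (c). The second follows from (F2) and $1+1.5\sqrt{2\Lambda}\le3\sqrt\Lambda$. ∎

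### A.3 Proofs for the per-step analysis

*Proof of Lemma 1.* Rescale so that $\sigma=1$, and drop $x$ from the notation.

**Step 1: one level set.** Let $E$ be a set of the form $\{s>y\}$ or $\{s\ge y\}$, and let $p(u)=\Pr[u+z\in E]$. The function $p$ is smooth, with $\nabla p(u)=\mathbb E[z\mathbf 1\{u+z\in E\}]$. We claim that for every $u$ and every safe $c$,
$$\langle\nabla p(u),c-u\rangle\ge p(u)(1-p(u))-2\nu. \tag{2}$$
This is trivial if $E$ has measure zero. Otherwise let $Z$ be the set of centers. By Definition 3, $(1-\lambda)E+\lambda Z\subseteq E$. Applying (F1) to $E-u$ and $Z-c$ gives
$$p(u+\lambda(c-u))\ge p(u)^{1-\lambda}(1-\nu)^\lambda .$$
The two sides agree at $\lambda=0$. Differentiating there gives $\langle\nabla p(u),c-u\rangle\ge p\log\frac{1-\nu}{p}$. Now (2) follows from $\log(1/p)\ge1-p$ and $\log(1-\nu)\ge-2\nu$.

**Step 2: one comparison.** If the two passes are located at $u$ and $v$, Gaussian integration by parts gives
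$$\mathbb E[\chi(z'-z)]=G(u,v):=\nabla_vW(u,v)-\nabla_uW(u,v).$$
Let $s_1,s_2$ be scores of perturbations of $u$, and let $s_1',s_2'$ be scores of perturbations of $v$, all independent. Condition on $s_1$, apply (2) to $\{s>s_1\}$ at the point $v$, and average. For safe $c$ this gives
$$\langle\nabla_vW,c-v\rangle\ge\Pr[s_1'>s_1\ge s_2']-2\nu. \tag{3}$$
Likewise $1-W=\Pr[s_1\ge s_1']$. Conditioning on $s_1'$ and applying (2) to $\{s\ge s_1'\}$ at $u$ gives
$$\langle-\nabla_uW,c-u\rangle\ge\Pr[s_1\ge s_1'>s_2]-2\nu. \tag{4}$$

When $u=v$, all these scores are i.i.d. For i.i.d. real variables $Y_1,Y_2,Y_3$,
$$\Pr[Y_1>Y_2\ge Y_3]+\Pr[Y_1\ge Y_2>Y_3]\ge\tfrac23\Pr[Y_1>Y_2].$$
To check this, condition on the multiset of values. If it has one, two or three distinct values, the left side is $0,\frac13,\frac13$ respectively, and $\Pr[Y_1>Y_2]$ is $0,\frac13,\frac12$. Adding (3) and (4) therefore gives
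$$\langle G(\theta,\theta),c-\theta\rangle\ge\tfrac23W(\theta,\theta)-4\nu. \tag{5}$$

**Step 3: the path.** Write $v_\tau=\theta+\alpha(\tau)(a-\theta)$ and $w(\tau)=W(\theta,v_\tau)$. Then $v_0=a$, $v_\Lambda=\theta$ and $\dot\alpha=-(\alpha+\delta)$, so
$$\dot v_\tau=(\theta-v_\tau)+\delta(\theta-a).$$
With $c'=c+\delta(\theta-a)$, this says $c-\theta=(c'-v_\tau)-\dot v_\tau$. Apply (3) with $c'$ and (4) with $c$, and drop the two probabilities:
$$\langle G(\theta,v_\tau),c-\theta\rangle\ge-\dot w(\tau)-4\nu. \tag{6}$$

**Step 4: averaging.** The variable $\tau$ has density $e^{\tau/\Lambda}/(e\Lambda)$ on $[0,\Lambda)$ and an atom of mass $1/e$ at $\Lambda$. Hence
$$\mathbb E[\chi]=\frac1{e\Lambda}\int_0^\Lambda e^{\tau/\Lambda}w\,d\tau+\frac{w(\Lambda)}e.$$
Use (6) on $[0,\Lambda)$ and (5) at the atom, and integrate by parts:
$$
\begin{aligned}
\langle\mathbb E[\chi(z'-z)],c-\theta\rangle+4\nu
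&\ge\frac1{e\Lambda}\Big(w(0)-e\,w(\Lambda)+\frac1\Lambda\int_0^\Lambda e^{\tau/\Lambda}w\,d\tau\Big)+\frac{2w(\Lambda)}{3e}\\
&=\frac{w(0)}{e\Lambda}+\frac{\mathbb E[\chi]}\Lambda+\frac{w(\Lambda)}e\Big(\frac23-\frac{e+1}\Lambda\Big).
\end{aligned}
$$
The last term is nonnegative because $\Lambda\ge10$. Since $w(0)=W(\theta,a)$, the lemma follows. ∎

*Proof of Lemma 2.* Put $L=4\sqrt\Lambda$, so that $32\Lambda=2L^2$. For a unit vector $n$, the variable $Y=\langle n,\zeta\rangle$ is $\mathcal N(0,2)$, and $\Pr[|Y|>L]\le2\nu^4$. Split at $|Y|=L$ and apply Cauchy–Schwarz to the tail. For every random variable $\psi\in[-1,1]$ this gives
$$\|\mathbb E[\psi\zeta]\|\le L(\mathbb E|\psi|+\nu). \tag{7}$$
Now write $h=\lambda n$ with $\lambda\ge0$.

*Case $\lambda L\le1$.* Here $\lambda\le1/12$, and Cauchy–Schwarz gives $\mathbb E[Y^2e^{\lambda|Y|}\mathbf 1\{|Y|>L\}]\le12\nu^2\le\nu$. Using $e^y\le1+y+y^2e^{|y|}/2$,
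$$\mathbb Ee^{\lambda\chi Y}\le1+\langle h,g\rangle+\tfrac{\lambda^2}2(eL^2q+\nu)\le\exp\big(\langle h,g\rangle+2L^2\lambda^2(q+\nu)\big).$$
This implies the claim, because the remaining factor $e^{-2L^2\lambda^2\chi}$ is at most 1.

*Case $\lambda L>1$.* When $Y\le L$ we have $\lambda Y\le2L^2\lambda^2$. Also $\mathbb E[e^{\lambda Y}\mathbf 1\{Y>L\}]\le\sqrt2\nu^2e^{2\lambda^2}$ by Cauchy–Schwarz. Hence
$$\mathbb E\exp\big(\chi(\lambda Y-2L^2\lambda^2)\big)\le1+\nu\le e^{L^2\lambda^2\nu}.$$
By (7), $-\langle h,g\rangle\le\lambda L(q+\nu)\le L^2\lambda^2(q+\nu)$. Combining these two bounds proves the claim. ∎

### A.4 Proofs of global convergence

*Proof of Theorem 1.* Rescale so that $\sigma=1$. Then $\rho=8\sqrt\Lambda$ and $R=8\sqrt{r\Lambda}$. By Lemma 3(a,c),
$$\|c-\theta^*\|_x\le\tfrac12\quad\Longrightarrow\quad c\text{ is safe for }x. \tag{8}$$

Let $\mathbb E_t$ denote expectation given $a_t$ and everything before step $t$. Let $\chi_t^*$ be the true result of the comparison, and let $\zeta_t=z_t'-z_t$. Define
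$$q_t=\mathbb E_t\chi_t,\qquad \beta_t=\mathbb E_t|\chi_t-\chi_t^*|,\qquad g_t=\mathbb E_t[\chi_t\zeta_t],\qquad w_t=W_{x_t}(\theta_t,a_t).$$
Split the iterate as $\theta_t=m_t+\eta X_t$, where
$$m_t=\theta_0+\eta\sum_{i<t}g_i,\qquad X_t=\sum_{i<t}(\chi_i\zeta_i-g_i).$$
Put $D_t=\|\theta^*-m_t\|$ and
$$V=\frac{12\Lambda R^2}\eta=\frac{768\Lambda^2r}\eta=O(\Lambda^5r^2+\Lambda^2K\sqrt r).$$
Note that $V\ge2(K+\Lambda)$ and $T\nu\le1$.

**Step 1: four likely events.** Let $\mathcal E_t$ be the event $\sum_{i<t}(\chi_i+q_i)\le4V$. We show that with probability at least $1-1/T$, the following hold for all $t\le T$:

- (i) $\sum_{i\le t}\beta_i\le2(K+\Lambda)$;
- (ii) $\sum_{i\le t}\chi_i\le2\sum_{i\le t}q_i+\Lambda$;
- (iii) $\|\tilde z_t\|_{x_t}\le3\sqrt\Lambda/\rho$;
- (iv) if $\mathcal E_t$ occurs, then $\|\eta X_t\|_{x_t}\le1/4$.

The processes $\exp\sum_{i\le t}(\beta_i/2-|\chi_i-\chi_i^*|)$ and $\exp\sum_{i\le t}(\chi_i-2q_i)$ are supermartingales. By Ville's inequality, (i) and (ii) each fail with probability at most $\nu$. By Lemma 3(c), (iii) fails with probability at most $\nu$ for each $t$.

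For (iv), apply Lemma 2 conditionally at each step. On $\mathcal E_t$ we have $\sum_{i<t}(\chi_i+q_i+\nu)\le5V$, so for all $h$,
$$\mathbb E\big[e^{\langle h,X_t\rangle}\mathbf 1_{\mathcal E_t}\big]\le e^{160\Lambda V\|h\|^2}.$$
By Chernoff's bound, $X_t\mathbf 1_{\mathcal E_t}/\sqrt{640\Lambda V}$ satisfies the hypothesis of (F3). The set $A_{x_t}$ is fixed in advance. By (F3) with $u=\sqrt\Lambda$ and Lemma 3(b,c), with probability at least $1-2\nu$,
$$\|\eta X_t\|_{x_t}\mathbf 1_{\mathcal E_t}\le C_1\eta\sqrt{640\Lambda V}\cdot\frac{2.5+1.5\sqrt\Lambda}{8\sqrt\Lambda}\le C_2\sqrt{\Lambda^3r\eta},$$
where $C_2$ is universal. This is at most $1/4$ once $C\ge\max\{1,16C_2^2\}$.

The total failure probability is at most $(3T+2)\nu\le1/T$. From now on, fix an outcome on which (i)–(iv) hold.

**Step 2: induction.** We prove that for $t=1,\dots,T+1$,
$$D_t^2+\frac\eta{3\Lambda}\sum_{i<t}(q_i+w_i)\le R^2+6\eta RL\sum_{i<t}(\beta_i+\nu), \tag{9}$$
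where $L=4\sqrt\Lambda$. The right side is always at most $4R^2$. Indeed, (i) bounds the sum by $3(K+\Lambda)$, while $\eta\le\sqrt r/(3(K+\Lambda))$ and $R=2L\sqrt r$.

The case $t=1$ is $D_1\le R$. Suppose (9) holds at some $t\le T$. Then $D_t\le2R$ and $\sum_{i<t}q_i\le V$. By (ii), the event $\mathcal E_t$ occurs, so (iv) gives $\|\eta X_t\|_{x_t}\le1/4$. By (1), (iii) and Lemma 3(b),
$$\|\theta_t-a_t\|_{x_t}\le\tfrac14+\frac{1.5}\rho(3R+TR)+\frac{3TR\sqrt\Lambda}\rho\le5T\sqrt{r\Lambda}.$$
Since $\delta\le2e^{-\Lambda}$, the choice of $\Lambda$ gives $\delta\|\theta_t-a_t\|_{x_t}\le1/4$.

Set $c=\theta^*+\eta X_t$. By (8), both $c$ and $c+\delta(\theta_t-a_t)$ are safe for $x_t$. The accumulated noise cancels in the difference $c-\theta_t=\theta^*-m_t$. Lemma 1, applied to the true comparison, gives
$$\langle\mathbb E_t[\chi_t^*\zeta_t],\theta^*-m_t\rangle\ge\frac{q_t-\beta_t+w_t}{3\Lambda}-4\nu.$$
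By (7), $\|g_t-\mathbb E_t[\chi_t^*\zeta_t]\|\le L(\beta_t+\nu)$. Since $D_t\le2R$ and $RL\ge4$,
$$\langle g_t,\theta^*-m_t\rangle\ge\frac{q_t+w_t}{3\Lambda}-3RL(\beta_t+\nu).$$
Cauchy–Schwarz gives $\|g_t\|^2\le2q_t$, and we have $\eta\le1/(6\Lambda)$. Therefore
$$
\begin{aligned}
D_{t+1}^2&=D_t^2-2\eta\langle g_t,\theta^*-m_t\rangle+\eta^2\|g_t\|^2\\
&\le D_t^2-\frac\eta{3\Lambda}(q_t+w_t)+6\eta RL(\beta_t+\nu).
\end{aligned}
$$
This proves (9) at $t+1$.

**Step 3: conclusion.** At $t=T+1$, inequality (9) gives $\sum_t(q_t+w_t)\le V$. By (ii), $\sum_t\chi_t\le3V$. Each step has $\alpha=0$ with probability $1/e$, so
$$W_{x_t}(\theta_t,\theta_t)\le e\,\mathbb E_t\chi_t^*\le e(q_t+\beta_t).$$
These terms sum to at most $2eV$. The theorem follows with $M=10V$. ∎

*Proof of Corollary 1.* Apply Theorem 1 conditionally on the examples and take expectations. The pair $(x_t,a_t)$ is independent of $\theta_t$. So for a uniform $t$, a fresh example $x$ and a fresh challenger $a$,
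$$\mathbb EW_x(\theta_t,a)\le\varepsilon_T,\qquad \mathbb EW_x(\theta_t,\theta_t)\le\varepsilon_T.$$
Part 1 is a union bound over the $N$ models.

For part 2, the correct weights for $x$ contain an open halfspace that contains $\theta^*$, which is within distance $R$ of $\theta_0$. The perturbed challenger has law $\mathcal N(\theta_0,R^2I_d)$. It is therefore correct with probability at least $\Pr[\mathcal N(0,1)>1]>1/7$, independently of $\hat\theta$ given $x$. Hence the defeat probability is at least one seventh of the error.

For part 3, a suboptimal score almost surely differs from the score of an independent perturbation. Two independent perturbations of $\theta_t$ have different scores with probability $2W_x(\theta_t,\theta_t)$. ∎

### A.5 Proof of the lower bounds

*Proof of Theorem 2.* Put $\kappa=4\gamma\le1$ and $k=d-1$, and draw $\mu\sim\mathcal N(0,\kappa^2I_k)$. Fix $p\in[0,1]$. With probability $1-p$, an example is *easy*: $\phi$ is the last basis vector and $y=1$. Otherwise it is *hard*: $y$ is a uniform sign and
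$$\phi=\Big(\frac{y(\mu+z)}{2\sqrt k},\,0\Big),\qquad z\sim\mathcal N(0,I_k).$$
Let $\theta^*=(\mu/\|\mu\|,1)/\sqrt2$. As $k\to\infty$, a hard example satisfies $\|\phi\|^2\to(1+\kappa^2)/4$ and $y\langle\theta^*,\phi\rangle\to\sqrt2\gamma$ in probability.

Replacing every example that violates the norm or margin condition by the easy example gives an admissible distribution. For fixed $T$, this changes the expected error by $o(1)$, uniformly over learners. It therefore suffices to bound the error on the unmodified distribution, averaged over $\mu$. We may also fix the learner's internal randomness.

For a classifier $h$, let $F_h(\mu)$ be the mean of $y\,h(\phi)$ on hard examples. The error of $h$ is at least $p(1-F_h(\mu))/2$. The function $F_h$ is the Gaussian smoothing of an odd function with values in $[-1,1]$. It is thus 1-Lipschitz and has mean zero under the prior.

**Part 1.** Given the past messages, the next message $o$ has probability
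$$P_\mu(o)=(1-p)\mathbf 1\{o=o_{\rm easy}\}+pQ_\mu(o),\qquad Q_\mu(o)=\mathbb E\psi_o(\mu+z),$$
for some functions $\psi_o$ with values in $[0,1]$. Fix $o$ with $Q=Q_\mu(o)>0$. Then $\nabla Q/Q$ is the mean of $z$ under the law with density $\psi_o(\mu+z)/Q$ relative to the Gaussian. For unit $n$, Jensen's inequality gives $\exp(\lambda\langle n,\nabla Q\rangle/Q)\le e^{\lambda^2/2}/Q$. Optimizing over $\lambda$ and $n$ gives $\|\nabla Q\|^2\le2Q^2\log(1/Q)$. There are at most $2^b$ messages, so
$$\sum_o\frac{\|\nabla P_\mu(o)\|^2}{P_\mu(o)}\le2p\sum_oQ_\mu(o)\log\frac1{Q_\mu(o)}\le2pb .$$

The gradients $\nabla\log P_\mu(o_t)$ are martingale differences. Hence the Fisher information of the whole transcript has trace at most $2pbT$. Apply the log-Sobolev inequality to the likelihood of each transcript, and sum over transcripts. This bounds the mutual information between $\mu$ and the transcript by $\mathcal I\le\kappa^2pbT$.

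By (F2), $\mathbb Ee^{\lambda F_h(\mu)}\le e^{\lambda^2\kappa^2/2}$ for every fixed $h$. For the learner's output $\hat h$, the Donsker–Varadhan inequality then gives
$$\mathbb EF_{\hat h}(\mu)\le\inf_{\lambda>0}\Big(\frac{\mathcal I}\lambda+\frac{\lambda\kappa^2}2\Big)\le\kappa^2\sqrt{2pbT}.$$
With $p=\min\{1,1/(8\kappa^4bT)\}$, this is at most $1/2$. The expected error is therefore at least $p/4$.

**Part 2.** We may assume $K\ge1$. Given the past reported bits, let $P_\mu$ be the probability that the next true bit is 1, and let $\bar P$ be its average over the prior. As a function of $\mu$, $P_\mu$ is $p$-Lipschitz. By (F2), $\mathbb E|P_\mu-\bar P|\le p\kappa$ under the prior.

An adversary who knows $\mu$ can make the reported bit Bernoulli$(\bar P)$ by flipping with total probability $|P_\mu-\bar P|$. Suppose it always does so. Then the reported transcript is independent of $\mu$, so the expected error on hard examples is $1/2$, and the expected number of flips is at most $Tp\kappa$.

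Take $p=\min\{1,K/(8\kappa T)\}$. By Markov's inequality, more than $K$ flips are needed with probability at most $1/8$. The adversary that stops after $K$ flips therefore forces expected error at least $3p/8$. ∎
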